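# LOGARITHMIC THRESHOLDS FOR ASYNCHRONOUS SOR ON LINEAR COMPLEMENTARITY PROBLEMS WITHOUT DIAGONAL DOMINANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ be the Jacobi matrix of a linear complementarity problem of order $n$ with positive diagonal, and let $\nu(N)$ be the infimum of its spectral norm over diagonal scalings. Totally asynchronous convergence is classically governed by $\rho(|N|)$, which can exceed $\nu(N)$ by a factor of order $\sqrt n$. Suppose that every processor reads snapshots of the whole vector, in chronological order. We prove that successive overrelaxation (SOR) with relaxation factor at most one then converges under unbounded delays if $\nu(N)<1/(8\ln(1+2\sqrt n))$. The result extends to nonlinear Euclidean contractions. The logarithm is necessary even for symmetric positive definite matrices, and every matrix with $\nu(N)>3.57$ gives an unstable problem. For the partially asynchronous algorithm with arbitrary reads and time frame $B$, we prove convergence for small relaxation factors when $\nu(N)\le c/\ln(1+\min(n,B))$, where $c$ is an absolute constant. This order is also best possible.

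**Key words.** Linear complementarity, chaotic relaxation, consistent reads, truncated variation.

## 1. Introduction.

This paper studies asynchronous SOR for the linear complementarity problem

$$Mx+q\ge0,\qquad x\ge0,\qquad x^T(Mx+q)=0. \tag{1.1}$$

The real $n\times n$ matrix $M$ need not be symmetric, but its diagonal part $D$ is assumed positive. Put

$$N:=I-D^{-1}M,\qquad \nu(N):=\inf_W\|WNW^{-1}\|,$$

where $W$ ranges over positive diagonal matrices and the norm is the spectral norm.

De Leone [6] gave convergence conditions for several degrees of asynchronism. Under total asynchronism he requires $\rho(|N|)<1$, that is, generalized diagonal dominance (see also [7]). Under partial asynchronism he requires either weak diagonal dominance or symmetry. The first condition goes back to Chazan and Miranker [5], who showed that it is necessary when each component may be read with its own arbitrary delay. Its nonlinear versions are contraction conditions in a maximum norm [2, 3, 8]. We have

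$$\nu(N)\le\rho(|N|)\le\sqrt n\,\nu(N),$$

and dense matrices with mixed signs can nearly attain the upper bound. In terms of the spectral norm, therefore, these conditions guarantee convergence only on the scale $1/\sqrt n$. We show that in two natural settings the true scale is logarithmic.

The paper is organized as follows. Section 2 defines the algorithm and *coherent* reads, which are snapshots used in chronological order. Section 3 contains the main tool. It is a seminorm on whole trajectories which coherent delays cannot increase, and which a Euclidean Lipschitz map increases by at most a logarithmic multiple of its Lipschitz constant. Section 4 proves that the totally asynchronous algorithm with coherent reads converges if $\nu(N)<1/(8\ln(1+2\sqrt n))$ and the relaxation factor is at most one. Overrelaxation and nonlinear block iterations are covered too. Section 5 gives a converse valid for every matrix and shows that the logarithm is needed. Thus $\nu(N)$ determines stability under coherent reads up to a factor $O(\ln n)$. Section 6 drops coherence and treats the partially asynchronous model of [6] for nonsymmetric $M$. There the worst-case threshold for small relaxation factors has order $1/\ln\min(n,B)$.

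Consistent reads are a standard assumption for randomized methods. The analyses in [1, 4], with or without it, use symmetry, random coordinates and bounded delays. Unbounded delays are handled in [10] with delay-dependent steps and in [20] with random blocks. Our schedules are adversarial. The closest deterministic result we know is that of Zhang and Loguinov [22]: $\nu(N)<1$ suffices for linear iterations with one *constant* delay per component. Wang et al. [19] study partially asynchronous gradient play without symmetry under a quasidominance condition.

The logarithm is the one found in the Rademacher–Menshov inequality, its variational form [14], and triangular truncation [13]. Oswald [17] used the last of these to bound the rate of cyclic SOR. Our seminorm is built from Łochowski's truncated variation [15] and is related to the jump norms of [16]. Lemma 3.3 uses Young's argument [21].

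We use the following notation. Norms without a subscript are Euclidean or spectral, and $\rho$ is the spectral radius. The operations $|\cdot|$ and $(\cdot)_+$ act entrywise. The vector of ones is $\mathbf 1$. For an index set $J$, the vector $v_J$ agrees with $v$ on $J$ and is zero elsewhere.

## 2. The algorithm and coherent reads.

The solutions of (1.1) are the fixed points of

$$f(x):=(Nx-D^{-1}q)_+. \tag{2.1}$$

**Asynchronous SOR Algorithm.** Fix $\lambda\in(0,1]$, $\omega>0$ and $x^0\ge0$. Component $i$ changes only at the instants of a set $\mathcal T_i\subset\{0,1,\dots\}$. For $t\in\mathcal T_i$,

$$x_i^{t+1}:=U(x_i^t,u_i^t),\qquad u_i^t:=\sum_{j\ne i}N_{ij}x_j^{\tau_{ji}(t)}-\frac{q_i}{M_{ii}},$$

where $0\le\tau_{ji}(t)\le t$ and

$$U(\xi,u):=(1-\lambda)\xi+\lambda\big((1-\omega)\xi+\omega u\big)_+.$$

This is the algorithm of [6] with $E=D^{-1}$, in which each processor knows its own current value. We call $\lambda\omega$ the relaxation factor. The iterates stay nonnegative. The change of variables $x\mapsto Wx$ gives the same algorithm with $WNW^{-1}$ in place of $N$. We consider three conditions on the schedule.

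**A1** (total asynchronism). Each $\mathcal T_i$ is infinite, and $\tau_{ji}(t)\to\infty$ as $t\to\infty$.

**A2** (partial asynchronism). Any $B$ consecutive instants meet each $\mathcal T_i$, and $\tau_{ji}(t)\ge t-B$.

**A3** (coherent reads). $\tau_{ji}(t)=\sigma_i(t)$ for all $j\ne i$, where $\sigma_i$ is nondecreasing on $\mathcal T_i$.

**Remark.** Condition **A3** does not restrict speeds or delays, and a snapshot may be reused any number of times. It holds for sequential relaxation in any order. It holds when processors take atomic snapshots of a shared memory or fetch the vector from a server. It also holds when a broadcast medium delivers all updates to all processors in one common order.

LEMMA 2.1. *If $\xi\ge0$, then $U(\xi,u)=\xi+\theta(u_+-\xi)$ for some $\theta$ between $\lambda$ and $\lambda\omega$.*

*Proof.* Let $v:=((1-\omega)\xi+\omega u)_+$ and $v':=\xi+\omega(u_+-\xi)$. If $u\ge0$, then $v=v'_+$. If $u<0$, then $0\le v\le v'_+$. In both cases $v$ lies between $u_+$ and $v'$. □

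## 3. A seminorm for trajectories.

Let $y=(y^0,\dots,y^T)$ be a sequence in a Euclidean space. A *system* of $m$ intervals is a choice of indices $s_1<t_1\le s_2<t_2\le\dots\le s_m<t_m$. Let $S_m(y)$ be the maximum of $\sum_k\|y^{t_k}-y^{s_k}\|$ over systems of at most $m$ intervals. For $\mu>0$ define

$$V_\mu(y):=\max_{\text{systems}}\sum_k\big(\|y^{t_k}-y^{s_k}\|-\mu\big)_+=\max_{m\ge0}\big(S_m(y)-m\mu\big),$$

$$[y]:=\Big(2\int_0^\infty V_\mu(y)\,d\mu\Big)^{1/2}.$$

Let $\ell_1\ge\ell_2\ge\dots\ge0$ be the successive slopes of the least concave majorant of $m\mapsto S_m(y)$. They vanish for $m>T$. We have $S_m\le\ell_1+\dots+\ell_m$, with equality whenever $\ell_m>\ell_{m+1}$. Consequently

$$V_\mu(y)=\sum_m(\ell_m-\mu)_+,\qquad [y]^2=\sum_m\ell_m^2. \tag{3.1}$$

LEMMA 3.1. *The function $[\,\cdot\,]$ is a seminorm on sequences of a given length. Moreover:*

(a) *$\sum_k\|y^{t_k}-y^{s_k}\|^2\le[y]^2$ for every system;*

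(b) *omitting or repeating terms does not increase $[y]$;*

(c) *if $g$ is Lipschitz with constant $\alpha$ and is applied termwise, then $[g(y)]\le\alpha[y]$.*

*Proof.* Each $V_\mu$ is convex in $y$. Hence $[\,\cdot\,]^2$ is convex, even and homogeneous of degree two, and its square root is the gauge of a symmetric convex set. For (a), integrate $V_\mu\ge\sum_k(\|y^{t_k}-y^{s_k}\|-\mu)_+$. Part (b) holds for each $V_\mu$. Part (c) follows from $V_{\alpha\mu}(g(y))\le\alpha V_\mu(y)$. □

Now let the space be an orthogonal product of $p$ Euclidean spaces, called blocks, and let $y_i$ be the $i$th block of $y$. Put

$$\Phi(y):=\Big(\sum_{i=1}^p[y_i]^2\Big)^{1/2},\qquad \Lambda(p,K):=\min\{\ln(1+2\sqrt p),\ 1+\ln K\}.$$

Delaying each block separately does not increase $\Phi$, while Lipschitz maps are controlled by $[\,\cdot\,]$. We need to compare the two seminorms in both directions.

LEMMA 3.2. *If $y$ has at most $K$ terms, then $[y]^2\le\Lambda(p,K)\,\Phi(y)^2$.*

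*Proof.* Let $b:=1/(2\sqrt p)$. Given a vector $v$ and $\mu>0$, put $r_i:=(\|v_i\|-b\mu)_+$, so that $\|v\|\le\mu/2+\|r\|$. Choose a unit vector $\eta\ge0$ with $\eta^Tr=\|r\|$. Then

$$\sum_i\int_b^{b+1}(\|v_i\|-\mu s)_+\,ds\ \ge\ \sum_i\int_0^{\eta_i}(r_i-\mu s)\,ds=\|r\|-\frac\mu2\ \ge\ \|v\|-\mu.$$

The left side is nonnegative, so it is at least $(\|v\|-\mu)_+$. Applying this to the increments over a system gives

$$V_\mu(y)\le\sum_i\int_b^{b+1}V_{\mu s}(y_i)\,ds.$$

Integration in $\mu$ gives the constant $\int_b^{b+1}ds/s=\ln(1+2\sqrt p)$.

For the other constant, the Cauchy–Schwarz inequality and Lemma 3.1(a) give $S_m(y)\le\sqrt m\,\Phi(y)$. The right side is concave in $m$, so $m\ell_m\le\ell_1+\dots+\ell_m\le\sqrt m\,\Phi(y)$. Now sum $\ell_m^2\le\Phi(y)^2/m$ over $m<K$. □

For a sequence $\xi=(\xi^1,\dots,\xi^{T+1})$ with $\xi^{T+1}=0$, write

$$\langle\xi,dy\rangle:=\sum_{t=1}^T\langle\xi^t,y^t-y^{t-1}\rangle.$$

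LEMMA 3.3. *We have $|\langle\xi,dy\rangle|\le4[\xi][y]$. For every $y$ there is such a $\xi$ with $\langle\xi,dy\rangle=[y]^2$ and $[\xi]\le2[y]$.*

*Proof.* Set $y^{T+1}:=y^T$. To a partition $0=t_0<\dots<t_{m+1}=T+1$ associate the sum $\sum_k\langle\xi^{t_k},y^{t_k}-y^{t_{k-1}}\rangle$. The finest partition gives $\langle\xi,dy\rangle$ and the coarsest gives zero. Removing an interior point $t_k$ changes the sum by at most

$$\|\xi^{t_{k+1}}-\xi^{t_k}\|\,\|y^{t_k}-y^{t_{k-1}}\|.$$

By the arithmetic–geometric mean inequality, one of these $m$ products is at most $S_m(\xi)S_m(y)/m^2$. Remove the points one at a time in this way. Hardy's inequality [11] states that $\sum_m((\ell_1+\dots+\ell_m)/m)^2\le4\sum_m\ell_m^2$. Together with the Cauchy–Schwarz inequality it gives

$$|\langle\xi,dy\rangle|\le\sum_{m\ge1}\frac{S_m(\xi)}m\,\frac{S_m(y)}m\le4[\xi][y].$$

For the second assertion, let $\ell_m$ be the slopes of $y$. For each $m$ with $\ell_m>\ell_{m+1}$, choose a system of at most $m$ intervals, all with nonzero increments, that attains $S_m=\ell_1+\dots+\ell_m$. Let $\eta_m^t$ be the unit vector along $y^{t_k}-y^{s_k}$ when $s_k<t\le t_k$, and zero for all other $t$. Put $\xi:=\sum_m(\ell_m-\ell_{m+1})\eta_m$. Then

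$$\langle\xi,dy\rangle=\sum_m(\ell_m-\ell_{m+1})(\ell_1+\dots+\ell_m)=[y]^2.$$

Given $\mu$, write $\ell_m=\min(\ell_m,\mu/2)+(\ell_m-\mu/2)_+$ and split $\xi=\xi'+\xi''$ accordingly. All terms of $\xi'$ have norm at most $\mu/2$. Each $\eta_m$ has total variation at most $2m$, so $\xi''$ has total variation at most $2\sum_m(\ell_m-\mu/2)_+$. Hence $V_\mu(\xi)\le\sum_m(2\ell_m-\mu)_+$, and integration gives $[\xi]^2\le4[y]^2$. □

THEOREM 3.4. *Let $g$ map a product of $p$ Euclidean spaces into itself with Lipschitz constant $\alpha$. If $y$ has at most $K$ terms, then*

$$\Phi(g(y))\le8\Lambda(p,K)\,\alpha\,\Phi(y).$$

*Proof.* Write $\Lambda:=\Lambda(p,K)$ and $z:=g(y)$. For each block $z_i$ take $\xi_i$ from Lemma 3.3, and assemble these into a sequence $\xi$. It has at most $K$ terms, and $\Phi(\xi)\le2\Phi(z)$. Lemmas 3.3 and 3.2 give

$$\Phi(z)^2=\langle\xi,dz\rangle\le4[\xi][z]\le8\sqrt\Lambda\,\Phi(z)[z].$$

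Finally, $[z]\le\alpha[y]\le\alpha\sqrt\Lambda\,\Phi(y)$. □

## 4. The Totally Asynchronous Algorithm: sufficient conditions.

Write $[y]_0$ for the seminorm of $y$ with a zero term added at each end. By Lemma 3.1(a), $[y]_0\ge\sqrt2\,\|y^t\|$ for every $t$. Equality holds for constant sequences. We first deal with relaxation.

LEMMA 4.1. *Let $1\le\bar\theta<2$, $\gamma:=\bar\theta/(2-\bar\theta)$ and $\theta_k\in[0,\bar\theta]$. Define finite sequences by $z^0=0$, $\pi^0=1$ and*

$$z^k=(1-\theta_k)z^{k-1}+\theta_kv^k,\qquad \pi^k=(1-\theta_k)\pi^{k-1}.$$

*Then $[z]_0\le\gamma[v]_0$ and $[\pi]_0\le\sqrt2(1+\gamma)$.*

*Proof.* The sequence $z$ is affine in each $\theta_k$ separately. By convexity we may therefore assume that every $\theta_k$ is $0$ or $\bar\theta$. Steps with $\theta_k=0$ only repeat a term of $z$. Deleting them preserves $[z]_0$ and does not increase $[v]_0$. After this deletion,

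$$z^k=\sum_{m\ge0}\bar\theta(1-\bar\theta)^mv^{k-m},$$

where $v^j:=0$ for $j\le0$. Each shifted sequence has seminorm at most $[v]_0$ by Lemma 3.1(b), and the absolute values of the coefficients sum to $\gamma$. For the last assertion, note that $1-\pi$ is the sequence $z$ corresponding to $v\equiv1$. □

Let $f$ now be any map of a product of $p$ Euclidean spaces into itself. Consider the iteration in which block $i$ changes only for $t\in\mathcal T_i$, according to

$$x_i^{t+1}=x_i^t+\theta_i^t\big(f_i(x^{\sigma_i(t)})-x_i^t\big). \tag{4.1}$$

We assume that each $\mathcal T_i$ is infinite and that $\sigma_i(t)\in[0,t]$ is nondecreasing and unbounded. Divide time into *rounds*: $t_0:=0$, and $t_{k+1}$ is the first instant such that every block has been updated during $[t_k,t_{k+1})$ from a snapshot $\sigma_i(t)\ge t_k$. All $t_k$ are finite. Put

$$\Gamma_p:=8\ln(1+2\sqrt p).$$

THEOREM 4.2. *Let $f$ have Lipschitz constant $\alpha$, and let $\theta_i^t\in[\underline\theta,\bar\theta]$, where $0<\underline\theta\le1\le\bar\theta<2$. Put $\gamma:=\bar\theta/(2-\bar\theta)$ and $\chi:=\max(1-\underline\theta,\bar\theta-1)$. If*

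$$\beta:=\gamma\,\Gamma_p\,\alpha<1,$$

*then (4.1) converges to the unique fixed point $x^*$ of $f$. For all $m\ge1$, $k\ge0$ and $t\ge t_{km}$,*

$$\|x^t-x^*\|\le\frac{1+\gamma}{1-\beta}\big(\beta+(1+\gamma)\chi^m\big)^k\,\|x^0-x^*\|. \tag{4.2}$$

*Proof.* Since $\alpha<1$, the fixed point exists and is unique. Let $e^t:=x^t-x^*$ and $g(e):=f(x^*+e)-x^*$, so that $g(0)=0$. For $s\le T$ put

$$\Phi_{s,T}:=\Phi(0,e^s,\dots,e^T,0).$$

Fix a block $i$ and an instant $r\in[s,T]$ such that all updates of this block from $r$ on use snapshots $\sigma_i(t)\ge s$. For $r\le t\le T$,

$$e_i^t=\pi_i^t\,e_i^r+z_i^t, \tag{4.3}$$

where $\pi_i$ and $z_i$ start at $r$ and follow the recursions of Lemma 4.1, with inputs $g_i(e^{\sigma_i(t)})$. Because $\sigma_i$ is nondecreasing, these inputs arise from $(g_i(e^s),\dots,g_i(e^T))$ by omitting and repeating terms. Lemma 4.1 and Theorem 3.4 therefore give

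$$\Big(\sum_i[z_i]_0^2\Big)^{1/2}\le\beta\,\Phi_{s,T}. \tag{4.4}$$

This holds even if $r$ depends on $i$.

Take first $r=s=0$. Then $\Phi_{0,T}\le\sqrt2(1+\gamma)\|e^0\|+\beta\Phi_{0,T}$. As $\Phi_{0,T}$ is finite,

$$\Phi_{0,T}\le\frac{\sqrt2(1+\gamma)}{1-\beta}\|e^0\|. \tag{4.5}$$

Next take $s=t_j$, $s'=t_{j+m}$ and $T\ge s'$. For block $i$, let $r$ be its first update instant with $\sigma_i(r)\ge s$. Then $s\le r<t_{j+1}$. The block is updated at least $m$ times in $[r,s')$, so $|\pi_i^{s'}|\le\chi^m$. On $[s',T]$, the first term of (4.3) thus has seminorm $[\,\cdot\,]_0$ at most

$$\sqrt2(1+\gamma)\chi^m\|e_i^r\|\le(1+\gamma)\chi^m\,[e_i^s,\dots,e_i^T]_0.$$

Combining this with (4.4), we obtain

$$\Phi_{s',T}\le\big(\beta+(1+\gamma)\chi^m\big)\Phi_{s,T}.$$

Iterate this inequality, and use (4.5) and $\sqrt2\|e^t\|\le\Phi_{t_{km},t}$, to get (4.2). Since $\chi<1$, the factor in parentheses is less than one for large $m$. □

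COROLLARY 4.3. *Suppose that*

$$|1-\lambda\omega|+\lambda\omega\,\Gamma_n\,\nu(N)<1. \tag{4.6}$$

*Then (1.1) has a unique solution for every $q$. Under **A1** and **A3**, the Asynchronous SOR Algorithm converges to it and satisfies (4.2) in a diagonally weighted norm.*

*Proof.* After a diagonal scaling, (4.6) holds with $\alpha:=\|N\|$ in place of $\nu(N)$. The map (2.1) has Lipschitz constant $\alpha$, and $f_i$ does not depend on $x_i$. By Lemma 2.1 the algorithm has the form (4.1), with $\underline\theta=\lambda\min(1,\omega)$ and $\bar\theta=\max(1,\lambda\omega)$. Condition (4.6) says that $\lambda\omega<2$ and $\gamma\Gamma_n\alpha<1$. □

For $\lambda\omega\le1$, condition (4.6) reads $\nu(N)<1/\Gamma_n$. In general it is the condition of [7] with $\Gamma_n\nu(N)$ in place of $\rho(|N|)$.

To see the difference, let $C$ be a conference matrix. It has zero diagonal and entries $\pm1$ elsewhere, and $C^TC=(n-1)I$. For $N:=C/(2\Gamma_n\sqrt{n-1})$ and $\lambda=\omega=1$, the bound (4.2) halves in every round. Yet $\rho(|N|)=\sqrt{n-1}/(2\Gamma_n)$ tends to infinity with $n$.

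The logarithm can be made to count processors instead of variables. Suppose that $p$ processors own symmetric positive definite diagonal blocks $M_{ii}$, which form the block diagonal matrix $\hat D$. Let $f_i(x)$ solve the $i$th block of (1.1) with the other blocks fixed. This is the projection of $-M_{ii}^{-1}(q_i+\sum_{j\ne i}M_{ij}x_j)$ onto the orthant in the $M_{ii}$-norm. Hence Theorem 4.2 applies in the $\hat D$-norm with $\alpha=\|I-\hat D^{-1/2}M\hat D^{-1/2}\|$, whatever the sizes and condition numbers of the blocks.

## 5. The Totally Asynchronous Algorithm: necessary conditions.

Call a solution *unstable* if there is an $\epsilon_0>0$ such that runs satisfying **A1** and **A3**, started arbitrarily near it, reach distance $\epsilon_0$ from it. Under (4.6) this cannot happen. By the *linear iteration* we mean the update $e_i^{t+1}=(Ne^{\sigma_i(t)})_i$.

LEMMA 5.1. *If the linear iteration has an unbounded run satisfying **A3**, then for $q=-M\mathbf 1$ the solution $\mathbf 1$ is unstable for all $\lambda,\omega$ with $\lambda\omega<2$.*

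*Proof.* Choose $\epsilon_0\in(0,1)$ so small that the plus function in the algorithm is inactive as long as $e:=x-\mathbf 1$ has stayed in the ball $\|e\|_\infty\le\epsilon_0$. There the algorithm is the linear iteration relaxed by the factor $\lambda\omega$.

Given $K>1$, take a finite part of the unbounded run that amplifies $\|e^0\|_\infty$ by more than $K$. Replace each instant by $m$ instants, at which the same components make relaxed updates from the corresponding snapshots. This preserves **A3**. Since $|1-\lambda\omega|<1$, the state at instant $mt$ tends to $e^t$ as $m\to\infty$. So for large $m$ the amplification still exceeds $K$. Scale the starting error to have norm $\epsilon_0/K$. The run then leaves the ball, and it can be continued synchronously. □

We use Grothendieck's inequality. For a real matrix $A$ and vectors $a_i,b_j$ of norm at most one,

$$\sum_{i,j}A_{ij}\langle a_i,b_j\rangle\le K_G\max_{s_i,t_j=\pm1}\sum_{i,j}A_{ij}s_it_j,$$

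where $K_G<1.783$ [12].

THEOREM 5.2. *Let $\nu(N)>2K_G$ and $q=-M\mathbf 1$. Then the solution $\mathbf 1$ is unstable whenever $\lambda\omega<2$. For $\lambda=\omega=1$ there is a nonconvergent run satisfying **A3** and **A2** with $B=3$.*

*Proof.* Fix $r$ with $2K_G<r<\nu(N)$. We begin with a separation argument familiar from robust control [18]. No matrix $r^2P-NPN^T$ with $P\ge0$ diagonal is positive definite, since otherwise $P$ would be nonsingular and $\|P^{-1/2}NP^{1/2}\|<r$. Separating these matrices from the positive definite cone gives a nonzero positive semidefinite $X$ with $(N^TXN)_{jj}\ge r^2X_{jj}$ for all $j$. Write $X$ as the Gram matrix of vectors $a_i$. Put $w_i:=\|a_i\|$ and $\|v\|_w:=\sum_iw_i|v_i|$. Then

$$\Big\|\sum_iN_{ij}a_i\Big\|\ge rw_j\quad\text{for all }j. \tag{5.1}$$

Given $v$, multiply (5.1) by $|v_j|$ and sum over $j$. The left side becomes $\sum_{i,j}w_iN_{ij}v_j\langle\hat a_i,b_j\rangle$ for suitable unit vectors $\hat a_i,b_j$. By Grothendieck's inequality there is a set $J$ with

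$$\|N(v_J-v_{J^c})\|_w\ge\frac r{K_G}\|v\|_w. \tag{5.2}$$

For $\lambda=\omega=1$, an update from a snapshot with error $e$ sets the $i$th error to $g_i(e):=\max((Ne)_i,-1)$. Suppose that $e^t=0$ and that each processor $i$ holds a snapshot from instant $t-1$ or $t-2$, at which $g_i$ has the value $v_i$. Choose $J$ by (5.2) and proceed as follows.

1. At instant $t$, the processors in $J$ use their held snapshots. Then $e^{t+1}=v_J$.
2. At instant $t+1$, those in $J$ use $e^t$ and the others use their held snapshots. Then $e^{t+2}=v_{J^c}$.
3. At instant $t+2$, those outside $J$ use $e^t$. Then $e^{t+3}=0$.

Each processor now holds whichever of $e^{t+1}$ and $e^{t+2}$ gives the larger $|g_i|$. The new values satisfy

$$|v_i'|\ge\min\big\{1,\tfrac12|(N(v_J-v_{J^c}))_i|\big\}.$$

If $w_*$ is the least positive $w_i$, it follows that

$$\|v'\|_w\ge\min\Big\{w_*,\ \frac r{2K_G}\|v\|_w\Big\}.$$

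To start, choose $j$ with $w_j>0$, take $e^0=\mathbf 1_{\{j\}}$, and update only component $j$ at instant $0$. Since $N_{jj}=0$, we get $e^1=0$. All processors hold $e^0$, and $\|g(e^0)\|_w>0$ by (5.1).

This schedule satisfies **A3** and **A2** with $B=3$. The error vanishes at every third instant, while $\|e^{t+1}\|_w+\|e^{t+2}\|_w=\|v\|_w$ stays bounded away from zero. So the run does not converge.

With $g(e)=Ne$, the same construction multiplies $\|v\|_w$ by at least $r/(2K_G)>1$ at each stage. Lemma 5.1 now gives the instability. □

For $N\ge0$ we have $\nu(N)=\rho(|N|)$, so $2K_G$ cannot be replaced by a number below one. The next result shows that the sufficient condition is also sharp up to a constant factor.

THEOREM 5.3. *For $n=2k$ with $k\ge63$ there is a symmetric positive definite matrix $M=I-N$ with unit diagonal and*

$$\|N\|\le\frac{\pi}{\ln k-1}$$

*such that, for $q=0$ and $\lambda=\omega=1$, some run satisfying **A1** and **A3** is unbounded. For $q=-M\mathbf 1$ the solution is unstable whenever $\lambda\omega<2$.*

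*Proof.* Let $\epsilon:=1/(\ln k-1)$. Define the $k\times k$ matrix $A$ by $A_{ij}:=\epsilon/(i-j)$ for $i\ne j$ and $A_{ii}:=0$. Put

$$N:=\begin{bmatrix}0&A^T\\A&0\end{bmatrix}.$$

Hilbert's inequality [11] gives $\|N\|=\|A\|\le\pi\epsilon<1$. The strictly lower triangular part $R$ of $A$ is nonnegative, and

$$\|R\|\ge\frac{\mathbf 1^TR\mathbf 1}k=\epsilon\Big(\sum_{j=1}^k\frac1j-1\Big)>1.$$

Write $x=(y,z)$ and start from $(v,0)$ with $v\ge0$. Update $y_k,\dots,y_1$ in turn from the current state, so that each becomes zero. Let the processor of $z_i$ take its snapshot just after $y_i$ is updated. When $y=0$, let all these processors write. The state becomes $(0,Rv)$.

Now update $z_1,\dots,z_k$ in turn from the current state. Let the processor of $y_j$ take its snapshot just after $z_j$ is updated, and write once $z=0$. The state becomes $(R^TRv,0)$.

If $v$ is a nonnegative eigenvector of $R^TR$ for the eigenvalue $\|R\|^2$, repeating this cycle gives an unbounded run. No value is ever truncated, so it is also a run of the linear iteration, and Lemma 5.1 applies. □

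**Remark.** The chronological order in **A3** is essential. Suppose that snapshots may be used in any order in the linear iteration, and that each processor $j$ holds two snapshots whose values $(Ne)_j$ differ by $h_j\ge0$. By switching between them, the processors can produce, for each $i$, two states whose values $(Ne)_i$ differ by $(|N|h)_i$. Starting as in Theorem 5.2 with a suitable $j$ and repeating, we get an unbounded run whenever $\rho(|N|)>1$.

## 6. Partially Asynchronous Algorithm for nonsymmetric problems.

We now drop **A3** and assume only **A2**, as in [6]. The reads are compared with snapshots taken on a coarse time grid. The next lemma controls the resulting errors.

LEMMA 6.1. *Let $w^0=0$ and $w^k=(1-\theta_k)w^{k-1}+d^k$, where the $d^k$ are real and $0<\theta\le\theta_k\le1$. Then $[w]_0^2\le(8/\theta)\sum_k(d^k)^2$.*

*Proof.* Let $\phi_\mu(s):=\operatorname{sign}(s)(|s|-\mu/2)_+$. It is within $\mu/2$ of $s$, so for a real sequence $y$, $V_\mu(y)$ is at most the total variation of $\phi_\mu(y)$. Each $\phi_\mu$ is nondecreasing, and $\int_0^\infty\phi_\mu(s)\,d\mu=s|s|$. Hence $[y]^2$ is at most twice the total variation of $y|y|$.

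Let $y$ be $w$ with the terms $\tilde w^k:=(1-\theta_k)w^{k-1}$ inserted before $w^k$ and a final zero added. The recursion gives $\|w\|\le\|d\|/\theta$, and so $\|\tilde w\|\le(1-\theta)\|d\|/\theta$. The steps from $\tilde w^k$ to $w^k$ contribute to the total variation of $y|y|$ at most

$$\sum_k\big(2|\tilde w^k||d^k|+(d^k)^2\big)\le\frac2\theta\|d\|^2.$$

All other steps move towards zero without crossing it. Since $y$ begins and ends at zero, their total contribution is at most the same amount. □

THEOREM 6.2. *Let $\lambda,\omega\in(0,1]$. For some positive diagonal $W$, put $\alpha:=\|WNW^{-1}\|$ and $a:=\|\,|WNW^{-1}|\,\|$. Suppose that*

$$\alpha\le\frac1{64\,(1+\Lambda(n,10B+3))},\qquad 400\,\lambda\omega\,B\,a^2\le1. \tag{6.1}$$

*Then (1.1) has a unique solution $x^*$, and every run satisfying **A2** obeys*

$$\|W(x^t-x^*)\|\le3\cdot2^{-\lfloor t/L\rfloor}\,\|W(x^0-x^*)\|,\qquad L:=5B\lceil1/(\lambda\omega)\rceil.$$

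*Proof.* We may take $W=I$. Since $\alpha<1$, the solution exists and is unique. We use $e$, $g$ and $\Phi_{s,T}$ as in the proof of Theorem 4.2. Put $\theta:=\lambda\omega$, $h:=\lceil1/\theta\rceil$ and $\bar t:=h\lfloor t/h\rfloor$. Fix $k\ge0$, and let

$$s:=kL,\qquad r:=s+B,\qquad T:=s+2L,\qquad \Psi:=\Phi_{s,T}.$$

Let $\bar u^t:=Nx^{\bar t}-D^{-1}q$. The function $U$ is Lipschitz in its second argument with constant $\theta$. By Lemma 2.1, for $t\in\mathcal T_i$,

$$e_i^{t+1}=(1-\theta_i^t)e_i^t+\theta_i^tg_i(e^{\bar t})+d_i^t,\qquad \theta\le\theta_i^t\le1,\qquad |d_i^t|\le\theta|u_i^t-\bar u_i^t|.$$

Put $d_i^t:=0$ at other instants. On $[r,T]$ we can thus write $e_i=\pi_ie_i^r+z_i+w_i$, where $\pi_i,z_i$ are as in Lemma 4.1 with $\gamma=1$, and $w_i$ is as in Lemma 6.1. We bound the contributions of these three terms to $\Phi_{s+L,T}$.

Each component is updated at least $5h-1$ times in $[r,s+L)$, and $(1-\theta)^{5h-1}\le\exp(-4)$. So the first term contributes at most $2\exp(-4)\Psi$.

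The second term is driven only by the $10B+1$ grid states in $[s,T]$. With the two added zeros, Lemma 4.1 and Theorem 3.4 bound its contribution by $8\Lambda(n,10B+3)\,\alpha\Psi$.

For the third term, let $o_j^t$ be the maximum of $|x_j^{t'}-x_j^t|$ over $\max(0,t-B)\le t'\le t$. Then

$$|u_i^t-\bar u_i^t|\le|(N(x^t-x^{\bar t}))_i|+(|N|o^t)_i.$$

Group the instants $r\le t<T$ by their residues modulo $h$, respectively $B$. Within one group the relevant intervals do not overlap, so Lemma 3.1(a) gives

$$\sum_t\|x^t-x^{\bar t}\|^2\le h\Psi^2,\qquad\sum_t\|o^t\|^2\le B\Psi^2.$$

By Lemma 6.1 and $\theta h\le2$, the third term contributes at most

$$\sqrt{8\theta}\,\big(\alpha\sqrt h+a\sqrt B\big)\Psi\le\big(4\alpha+a\sqrt{8\theta B}\big)\Psi.$$

Adding the three bounds and using (6.1), we obtain

$$\Phi_{s+L,T}\le\Big(2\exp(-4)+\tfrac18+\sqrt{0.02}\Big)\Psi\le\tfrac13\Psi.$$

The triangle inequality gives $\Psi\le\Phi_{s,s+L}+\Phi_{s+L,T}$. Therefore $\Phi_{s+L,s+2L}\le\frac12\Phi_{s,s+L}$.

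The same decomposition on $[0,L]$, with $r=0$, gives $\Phi_{0,L}\le2\sqrt2\|e^0\|+\frac13\Phi_{0,L}$. Hence $\Phi_{0,L}\le3\sqrt2\|e^0\|$, and the theorem follows. □

The first condition in (6.1) holds for some $W$ whenever $\nu(N)\le c/\ln(1+\min(n,B))$, with $c$ a suitable absolute constant. For fixed $B$ this requirement is independent of the size of the problem. The second condition gives a relaxation interval of order $1/B$, like the interval obtained in [6] for symmetric matrices.

For symmetric positive definite $M$, a small enough relaxation factor always works [6]. Our last result shows that this fails without symmetry, even for matrices arbitrarily close to the identity.

THEOREM 6.3. *For $n\ge100$ there is a skew-symmetric $N$ with $\|N\|\le20/\ln(n/8)$ and the following property. Let $M=I-N$, $q=0$ and $B\ge2000n$. For all $\lambda,\omega\in(0,1]$ with $\lambda\omega\le1/2000$, there is an unbounded run satisfying **A2** in which no read is delayed.*

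*Proof.* Take indices modulo $n$. Let $r:=\lfloor(n-1)/2\rfloor$ and $\epsilon:=5/\ln(n/8)$, and define

$$(Nx)_i:=\epsilon\sum_{k=1}^r\frac{x_{i-k}-x_{i+k}}k.$$

The eigenvalues of this normal matrix have moduli $2\epsilon|\sum_{k\le r}\sin(k\varphi)/k|$ for real $\varphi$. Such sine sums are bounded by $\int_0^\pi(\sin s)/s\,ds<2$ [9], so $\|N\|\le4\epsilon$. Also $\|N\|_\infty\le2\epsilon(1+\ln(n/2))\le20$.

Let $\zeta:=\exp(2/n)$. All terms of the next sum are positive. Keeping those with $k\le n/8$, we get

$$\epsilon\sum_{k=1}^r\frac{\zeta^{-k}-\zeta^{k-n}}k\ge\epsilon\big(\exp(-1/4)-\exp(-7/4)\big)\ln(n/8)\ge3. \tag{6.2}$$

Start from $x_i^0=\zeta^i$, $1\le i\le n$, and run phases $m=n+1,n+2,\dots$. In phase $m$ the *active* component $i\equiv m$ is updated at every instant, until it is at least $\zeta^m$. In addition, all components are updated at each multiple of $B$, so that **A2** holds.

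We show by induction on time that, during phase $m$, the active component is below $\zeta^m$ and every other component $j$ is within $\zeta^m/20$ of $\zeta^{m_j}$. Here $m_j\equiv j$ and $m-n<m_j<m$.

Put $\theta:=\lambda\omega$. While the claim holds, (6.2) and $\|N\|_\infty\le20$ give $u_i\ge2\zeta^m$ for the active component. It therefore gains at least $\theta\zeta^m$ per instant, and the phase lasts at most $\lceil1/\theta\rceil\le2/\theta$ instants. Moreover, any update changes a component $j$ by at most $\theta|u_j-x_j|\le23\theta\zeta^m$.

A component thus overshoots by at most one such step at the end of its phase. Before it is active again, it undergoes at most $2n/(\theta B)+1$ further updates. Its total deviation in phase $m$ is therefore at most

$$23\,(2\theta+2n/B)\,\zeta^m<\zeta^m/20.$$

When it next becomes active, in phase $m$ say, its value is at most $(\exp(-2)+1/20)\zeta^m<\zeta^m$. This completes the induction. Every phase ends, so the run is unbounded. □

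For general large $n$ and $B$, apply Theorem 6.3 in dimension $\min(n,\lfloor B/2000\rfloor)$ and take a direct sum with an identity matrix. Together with Theorem 6.2, this shows that the largest bound on $\nu(N)$ guaranteeing convergence for all small relaxation factors has order exactly $1/\ln\min(n,B)$.

## 7. Conclusion.

With coherent reads, totally asynchronous SOR does not need diagonal dominance. For relaxation factors at most one, it converges when $\nu(N)<1/\Gamma_n$, and some problem is unstable whenever $\nu(N)>2K_G$. Both bounds are sharp up to constant factors. With arbitrary reads, time frame $B$ and small relaxation factors, the worst-case threshold for nonsymmetric problems has order $1/\ln\min(n,B)$.

The constants have not been optimized. In particular, $\Gamma_n$ is smaller than $\sqrt n$ only when $n$ exceeds about 1150. Corollary 4.3 and Theorem 5.3 place the threshold for $\lambda=\omega=1$ asymptotically between $1/(4\ln n)$ and $\pi/\ln n$. We have not determined its exact constant, or the best dependence on $a$ in (6.1).
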